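\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\problem}[3]{\begin{quote}\textbf{Problem:} \textsc{#1}\\
\textbf{Instance:} #2\\ \textbf{Question:} #3\end{quote}}

\begin{document}
\begin{frontmatter}

\title{On the Hardness of Minimum Entropy Quantum Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least entropy of a bipartite quantum state with given marginals.
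Computing it, to an additive error inverse polynomial in the common denominator
of the input probabilities, is shown to be NP-hard when the second marginal is a
maximally mixed qubit, and strongly NP-hard when it is maximally mixed of any
fixed dimension at least three. This holds for the von Neumann entropy and for
the R\'enyi entropy of every fixed positive rational order. The same hardness is
proved for maximizing the mutual information of a quantum channel with a given
input state and a fixed output dimension. These results extend the hardness
theorems of Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk, and go beyond what is
possible for classical couplings, which admit pseudo-polynomial algorithms when
one alphabet is fixed. The extension stops at order zero, where the classical
problem is strongly NP-hard and the quantum problem reduces to linear
programming.
\end{abstract}

\end{frontmatter}

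\section{Introduction}

A minimum entropy coupling describes the strongest dependence that two given
distributions allow. Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite{kss} proved
that finding one is NP-hard if one of the distributions is binary, and strongly
NP-hard if both alphabets may grow (see also \cite{vid}). They obtained the same
conclusions for R\'enyi entropies of all finite orders $\alpha\ge0$, and for the
problem of choosing the most informative channel for a given source. Later work
gave approximations within a constant \cite{cgv,ckqgk} and then approximation
schemes \cite{compton,wang}. Wang \cite{wang} also proved conditional lower
bounds on the running time of such schemes, and constant-gap hardness at order
zero. All of these results concern classical couplings.

The quantum counterpart of a coupling is a bipartite state with prescribed
reduced states. The ordered spectra of such states form a polytope, described in
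\cite{klyachko,chm} in terms of Kronecker coefficients. Positivity of a single
coefficient is NP-hard to decide \cite{imw}, but membership in the polytope is in
$\mathrm{NP}\cap\mathrm{coNP}$ \cite{bcmw} and can be tested to inverse polynomial
accuracy in randomized polynomial time \cite{bfgoww}. Hardness of quantum entropy
minimization is known when the input describes an entire channel \cite{bs}. We
know of no such result when the input consists only of two marginals. We ask here
how far the theorems of \cite{kss} extend to this setting.

Section \ref{prelim} fixes the notation and collects the facts about spectra that
we need.

In Section \ref{main} we prove that the quantum versions of both problems from
\cite{kss} are NP-hard when the second system has dimension two, and strongly
NP-hard when it has any fixed dimension at least three. For the coupling problem
this holds at every fixed rational order $\alpha>0$, with a maximally mixed second
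marginal. The reductions of \cite{kss} do not apply, because a quantum coupling can
meet their entropy threshold without solving the underlying partition problem. We
instead use nearly uniform spectra, for which minimizing entropy amounts to
approximating a list of numbers by translates of a fixed pattern. Three points in
the pattern are enough to encode a planar formula.

In Section \ref{limits} we mark the limits of the comparison, by short arguments
from known results. Strong hardness with one alphabet fixed is impossible for
classical couplings unless $\mathrm P=\mathrm{NP}$. On the other hand, two problems
shown to be hard in \cite{kss} become easy for quantum couplings: minimizing the
entropy of order zero, and deciding whether the elementary lower bound on the
joint entropy is attained.

\section{Preliminaries}
\label{prelim}

All spaces are finite-dimensional and logarithms are natural. We write
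$\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a
matrix. Spectra are counted with multiplicity. The uniform distribution on $m$
points is $U_m$.

\subsection{Quantum information measures}

A state is a positive semidefinite matrix of trace one. If $\rho$ has spectrum
$\lambda$, its R\'enyi entropy of order $\alpha$ is
\begin{equation}
 H_\alpha(\rho)=H_\alpha(\lambda)=\frac1{1-\alpha}\log\sum_j\lambda_j^\alpha .
\end{equation}
The limiting cases are the von Neumann entropy
$H=H_1=-\sum_j\lambda_j\log\lambda_j$, the logarithm of the rank $H_0$, and
$H_\infty=-\log\max_j\lambda_j$. The marginals of a state $\rho$ on $A\otimes B$ are
the partial traces $\rho_A=\tr_B\rho$ and $\rho_B=\tr_A\rho$. Its mutual information
is $I(\rho)=H(\rho_A)+H(\rho_B)-H(\rho)$. See \cite{nc} for background.

\subsection{Quantum couplings}

For distributions $P$ and $Q$ on $n$ and $m$ points, let $\Qc(P,m)$ be the set of
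states $\rho$ on $\C^n\otimes\C^m$ with $\rho_A=\diag P$. Let $\Qc(P,Q)$ consist of
those that also have $\rho_B=\diag Q$. These are the \emph{quantum couplings} of $P$
and $Q$, and the diagonal ones are the classical couplings. Taking the marginals
to be diagonal loses no generality, since we may change bases in $A$ and $B$.

We will use the following standard reformulation.

\begin{lemma}
\label{purify}
For every $\rho\in\Qc(P,m)$ there is a state $\omega$ on $B\otimes C$, for some space
$C$, such that $\omega_B=\rho_B$ and, up to zero eigenvalues, $\omega$ has spectrum
$P$ and $\omega_C$ has the spectrum of $\rho$. Conversely, every state $\omega$ on
$B\otimes C$ with spectrum $P$ arises in this way.
\end{lemma}
\begin{proof}
Purify $\rho$, or $\omega$, to a pure state on $A\otimes B\otimes C$. By the Schmidt
decomposition, complementary marginals of a pure state have the same nonzero
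eigenvalues. For the converse, choose the basis of $A$ so that $\rho_A=\diag P$.
\end{proof}

\subsection{Spectral inequalities}

We need two facts about Hermitian matrices \cite{bhatia}. Call real diagonal
matrices $D'$ and $M$ \emph{similarly ordered} if
$(D'_{ii}-D'_{jj})(M_{ii}-M_{jj})\ge0$ for all $i,j$. In that case every Hermitian
$D$ with the same spectrum as $D'$ satisfies
\begin{equation}
\label{hw}
 \tr(DM)\le\tr(D'M),\qquad\text{equivalently}\qquad\norm{D'-M}\le\norm{D-M}.
\end{equation}
This is the Hoffman--Wielandt inequality. The second fact is \emph{interlacing}: on
passing to a principal submatrix, the $i$-th largest eigenvalue cannot increase
and the $i$-th smallest cannot decrease.

We also use $\norm{\tr_CD}^2\le\dim C\cdot\norm D^2$, which follows from the
Cauchy--Schwarz inequality.

\section{Information measures and quantum couplings}
\label{main}

\subsection{Optimization over $\Qc(P,U_m)$ and $\Qc(P,m)$}

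Fix an integer $m\ge2$ and a rational $\alpha>0$. In both problems below the input
is a distribution $P$, given by positive integer numerators and a common
denominator $Z$.

\begin{definition}
\textsc{Quantum minimum entropy coupling} is the problem of computing
$\min\{H_\alpha(\rho):\rho\in\Qc(P,U_m)\}$ with additive error at most $Z^{-3}$.
\textsc{Quantum optimal channel} is the problem of computing
$\max\{I(\rho):\rho\in\Qc(P,m)\}$ with the same error.
\end{definition}

The elements of $\Qc(P,m)$ are exactly the states obtained by sending one half of
a purification of $\diag P$ through a channel with output space $\C^m$. The second
problem therefore asks for the largest mutual information of such a channel. For
$\alpha=1$, the first asks for the least entropy exchange \cite{schumacher} of a
channel that turns $\diag P$ into the maximally mixed state.

\begin{theorem}
\label{hard}
For every fixed rational $\alpha>0$, both problems are NP-hard for $m=2$. For every
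fixed $m\ge3$ they are strongly NP-hard, that is, NP-hard even if the numerators
and $Z$ are written in unary.
\end{theorem}

In particular, for $m\ge3$ neither value can be computed with additive error
$\epsilon$ in time polynomial in the input length and $1/\epsilon$, unless
$\mathrm P=\mathrm{NP}$.

\begin{remark}
The reduction in \cite{kss} asks whether some coupling has entropy $H(P)$. For
classical couplings with $U_2$, this happens exactly when the masses of $P$ can be
split into two equal halves. For quantum couplings it happens whenever
$\max_ip_i\le1/2$. Indeed, the $p_i$ are then the side lengths of a closed polygon.
If $\sigma_i$ is the pure qubit state whose Bloch vector points along the $i$-th
side, then $\sum_ip_i|i\rangle\langle i|\otimes\sigma_i$ lies in $\Qc(P,U_2)$ and has
entropy $H(P)$.
\end{remark}

The rest of this section proves Theorem \ref{hard}. We start from a problem about
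integer tables and turn it into a quadratic problem about Hermitian matrices with
a given spectrum. We then adjust the second marginal, and finally replace squared
norms by entropies.

\subsection{Rearrangements of tables}

\begin{definition}
A \emph{table} consists of distinct integers $g_1,\dots,g_m$, integers
$c_1,\dots,c_k$, an integer $m\times k$ matrix $t$ whose entries sum to zero, and a
positive integer $\theta$. The \emph{position} of the cell $(b,j)$ is $g_b+c_j$. A
\emph{rearrangement} is a matrix obtained from $t$ by permuting entries among cells
of equal position. Its \emph{score} is the sum of the squares of its column sums.
It is \emph{separated} if any two distinct cells of equal position lie in columns
with different sums.

The table is \emph{positive} if some rearrangement has score $\theta$ and all row
sums zero. It is \emph{negative} if all scores are at most $\theta$, and every
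rearrangement of score $\theta$ is separated and has a nonzero row sum.
\end{definition}

We reduce from two NP-complete problems, taken from \cite{gj} and \cite{mr}
respectively.

\problem{Partition}{Positive integers $w_1,\dots,w_r$.}{Are there signs such that
$\sum_i\pm w_i=0$?}

\problem{Cubic planar monotone 1-in-3 sat}{A planar bipartite graph, with all
degrees equal to three, whose two classes of vertices are called variables and
clauses.}{Can the variables be given values $0$ and $1$ so that every clause has
exactly one neighbor of value $1$?}

\begin{lemma}
\label{tables}
For each fixed $m\ge2$ there is a polynomial-time map from instances of an
NP-complete problem to tables with $m$ rows, which sends yes-instances to positive
tables and no-instances to negative tables. For $m\ge3$, all numbers in the table
are bounded by a polynomial in the size of the instance.
\end{lemma}
\begin{proof}
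For $m=2$ we use \textsc{Partition}. Take $g=(0,1)$, and for each $i$ two columns,
with $c_j=3i-1$ and $c_j=3i$. Exactly two cells have position $3i$. They lie in
different rows and columns, and we fill them with $w_i$ and $-w_i$. Every other cell
has a position of its own and is filled with $0$. All rearrangements are separated
and have score $\theta=2\sum_iw_i^2$. The possible pairs of row sums are $(s,-s)$,
where $s$ ranges over the sums $\sum_i\pm w_i$. This proves the claim.

For $m\ge3$ we use the second problem. We first lay it out on the lattice by wires,
as is usual in reductions to tiling problems \cite{mr}.

\emph{The drawing.} A planar graph of degree three can be drawn in polynomial time
on a grid of polynomial size, with vertices at lattice points and edges as
internally disjoint lattice paths \cite{tt}. Refine the grid by a constant factor,
and reroute the paths near each vertex and near one point of each edge, so that:
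\begin{itemize}
\item the edges leave every variable to the west, south and east;
\item the edges leave every clause to the west, north and east;
\item every edge has a bend whose arms point west and south.
\end{itemize}
The rerouting at a vertex is possible because we do not prescribe which edge takes
which direction. Finally scale the drawing by $4$. Two of its lattice points at
distance one are then always joined by a segment of the drawing.

\emph{The equations.} Put $\mathbf i=(1,0)$, $\mathbf j=(0,1)$ and
$\triangle(a)=\{a,a+\mathbf i,a+\mathbf j\}$. Let $\mathcal P$ consist of the lattice
points of the drawing, except for the bends whose arms point north and east. Mark
every lattice point of the drawing from which a segment leaves to the north or to
the east. Consider the equations
\begin{equation}
\label{lattice}
 \sum_{q\in\triangle(a)\cap\mathcal P}f(q)=1\quad\text{for all marked }a,
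 \qquad f:\mathcal P\to\{0,1\}.
\end{equation}
If $a$ is a clause, its equation involves three points, one on each incident edge.
Every other equation involves two consecutive points of $\mathcal P$ on an edge, and
forces them to take opposite values. Each edge thus becomes a chain of negations,
leading from a variable to one of the three points of a clause.

If a chain has odd length, we shorten it by one at a bend $q$ whose arms point west
and south. To do so, remove $q$ from $\mathcal P$, unmark $q-\mathbf i$ and
$q-\mathbf j$, and mark $q-\mathbf i-\mathbf j$. The last point is not in the drawing,
so its equation is $f(q-\mathbf i)+f(q-\mathbf j)=1$. No other equation changes. Now
all chains have even length, and \eqref{lattice} is solvable exactly for
yes-instances.

\emph{The table.} Let $m=3$ first. Suppose that the drawing lies in $[1,h-1]^2$, and
identify each point $(x,y)\in[0,h-1]^2$ with the integer $x+hy$. Take
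$g=(0,-1,-h)$, and one column with $c_q=q$ for each $q\in\mathcal P$. The cells of
position $a$ then correspond to the points of $\triangle(a)\cap\mathcal P$. If $a$ is
marked, fill one of these cells with $1$ and the others with $-1$. Fill all remaining
cells with $0$.

Let $n_q$ be the number of nonzero cells in column $q$, which is the same for all
rearrangements. Every score is at most $\sum_qn_q^2$, with equality exactly when no
column contains both $1$ and $-1$. Such a rearrangement gives a solution of
\eqref{lattice}: set $f(q)=1$ if column $q$ contains a $1$, and $f(q)=0$ otherwise.
Conversely, a solution gives such a rearrangement: at each marked position, put the
$1$ in the unique column with $f(q)=1$.

Now append a second copy of all the columns, with $c_q+2h^2$ in place of $c_q$ and
with all entries negated. The two copies share no position, and the entries now sum
to zero. Put $\theta=2\sum_qn_q^2$. For a yes-instance, an optimal rearrangement of
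the first copy together with its negative in the second has score $\theta$ and zero
row sums. For a no-instance every score is below $\theta$.

For $m>3$, add rows of zeros with $g_b=bh^2$ for $b=4,\dots,m$. They share no position
with the first three rows, so they remain zero in every rearrangement.
\end{proof}

\subsection{From tables to Hermitian matrices}

Fix a table, and put
\[
 K=k+1,\qquad n=mK,\qquad w=1+\sum_{b,j}|t_{b,j}|,\qquad L=5w.
\]
Replace $g_b$ by $Lk(mg_b-\sum_{b'}g_{b'})$ and $c_j$ by $Lm(kc_j-\sum_{j'}c_{j'})$.
This applies an injective affine map to the positions, so the rearrangements are
unchanged. From now on the $g_b$ and $c_j$ are multiples of $L$, and
$\sum_bg_b=\sum_jc_j=0$.

For a rearrangement $t'$, let $D(t')$ be the diagonal matrix on
$B\otimes C=\C^m\otimes\C^k$ with entries $g_b+c_j+t'_{b,j}$. All these matrices have
the same spectrum $d$, whose sum is zero. Let $W$ be the largest of the numbers $n$,
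$w$, $\theta$, $|d_i|$ and $2K|g_b|$, and let $G=\diag g$. For a Hermitian matrix $D$
with spectrum $d$, define
\begin{equation}
 X(D)=\tfrac1m\tr_BD,\qquad E(D)=\tr_CD-kG,\qquad
 R(D)=\norm{D-G\otimes I-I\otimes X(D)}^2 .
\end{equation}
Expanding the square and using $\tr G=0$ gives
\begin{equation}
\label{expand}
 m\norm{X(D)}^2=\norm d^2-k\norm g^2-2\tr\big(GE(D)\big)-R(D).
\end{equation}

If $t'$ has score $s$, then $R(D(t'))=\norm t^2-s/m$, and $E(D(t'))$ is the diagonal
matrix of the row sums of $t'$. Put
\[
 R_0=\norm t^2-\frac\theta m,\qquad \eta=\frac1{16mKW}.
\]
A positive table thus yields a matrix $D$ with $R(D)=R_0$ and $E(D)=0$. The next
lemma shows that for a negative table not even a nondiagonal matrix comes close to
this. Comparison with a diagonal arrangement of the spectrum also appears in
\cite{klyachko}, and in the minimization of mutual information over a unitary orbit
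\cite{jjr}. Here we need a quantitative version that keeps track of a marginal.

\begin{lemma}
\label{rigid}
If the table is negative, then every Hermitian $D$ with spectrum $d$ satisfies
\[
 R(D)+\tfrac1K\norm{E(D)}^2\ge R_0+\eta .
\]
\end{lemma}
\begin{proof}
We may assume that $R(D)\le R_0+\eta$, and hence $R(D)\le w^2$. A unitary change of
basis in $C$ preserves $R(D)$ and $E(D)$, so let $X(D)=\diag x$. The matrix
$M=G\otimes I+I\otimes X(D)$ is then diagonal, with entries $g_b+x_j$. Let $D'$ be a
diagonal matrix with spectrum $d$ such that $D'$ and $M$ are similarly ordered. By
\eqref{hw},
\begin{equation}
\label{close}
 \norm{D'-M}^2\le R(D)\le w^2 .
\end{equation}

We claim that $D'$ comes from a rearrangement. Its entry at $(b,j)$ is the position of
some cell plus the entry of $t$ in that cell. By \eqref{close}, this position is within
$2w$ of $g_b+x_j$. Positions and the $g_b$ are multiples of $L$, and $2w<L/2$. Hence
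$x_j$ is within $2w$ of a unique multiple $\tilde x_j$ of $L$, and the position in
question is $g_b+\tilde x_j$. Every cell is used once, so we have an identity of
Laurent polynomials
\[
 \Big(\sum_bz^{g_b}\Big)\Big(\sum_jz^{\tilde x_j}\Big)
 =\Big(\sum_bz^{g_b}\Big)\Big(\sum_jz^{c_j}\Big).
\]
Cancelling the first factor shows that $\tilde x$ is a permutation of $c$. After
reordering the basis of $C$ we have $\tilde x=c$, and so $D'=D(t')$ for a rearrangement
$t'$.

Let $t'$ have column sums $y_j$ and score $s$, and put $\xi_j=x_j-c_j$. Then
\begin{equation}
\label{square}
 \norm{D'-M}^2=\sum_{b,j}(t'_{b,j}-\xi_j)^2
 =R_0+\frac{\theta-s}m+m\sum_j\Big(\xi_j-\frac{y_j}m\Big)^2 .
\end{equation}
The left side is at most $R_0+\eta$, while $\theta-s$ is a nonnegative integer and
$\eta\le1/(16m)$. It follows that $s=\theta$, that $|\xi_j-y_j/m|\le1/(4m)$, and that
$R(D)\ge\norm{D'-M}^2\ge R_0$. Since the table is negative, $t'$ is separated and has a
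nonzero row sum.

Next, any two diagonal entries of $M$ differ by at least $1/(2m)$. For cells of
different positions the difference is at least $L-4w\ge1$. For cells of equal position,
in columns $j$ and $j'$, it is
$|\xi_j-\xi_{j'}|\ge|y_j-y_{j'}|/m-1/(2m)\ge1/(2m)$.

The entries of $D'$ differ by at most $2W$. So for $\kappa=1/(4mW)$ the matrices $D'$
and $M-\kappa D'$ are still similarly ordered. Applying \eqref{hw} to them, and using
$\norm D=\norm{D'}$, we obtain
\[
 \eta\ge\norm{D-M}^2-\norm{D'-M}^2=2\tr\big((D'-D)M\big)
 \ge2\kappa\tr\big((D'-D)D'\big)=\kappa\norm{D-D'}^2 .
\]
Therefore $\norm{E(D)-E(D')}^2\le k\eta/\kappa\le1/4$. Since $E(D')$ is a nonzero integer
matrix, $\norm{E(D)}\ge1/2$. Thus $\norm{E(D)}^2/K\ge\eta$, which together with
$R(D)\ge R_0$ proves the lemma.
\end{proof}

\subsection{Adjusting the second marginal}

From here on, $O^*(x)$ denotes a number or a matrix of norm at most
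$C_\alpha W^{C_0}x$, where $C_0$ is an absolute constant and $C_\alpha$ depends only on
$\alpha$.

Both of our problems will reduce to maximizing
\begin{equation}
 \Phi(V)=\tfrac1m\norm{\tr_BV}^2-\tfrac1K\norm{\tr_CV}^2
\end{equation}
over traceless Hermitian matrices $V$ on $\C^m\otimes\C^K$ with a given spectrum. The
coupling problem carries the further constraint $\tr_CV=0$. To bring Lemma \ref{rigid}
into this form, we add $m$ eigenvalues far above the others.

Let $\gamma=0$ for the coupling problem and $\gamma=1$ for the channel problem. Let
$\Lambda\ge2W$ be an integer, and put $T=\Lambda I-(k+\gamma K)G$. Let $\hat d$ be the list
$d$ together with the eigenvalues of $T$. The latter are the $m$ largest elements of
$\hat d$, and the mean of $\hat d$ is $\Lambda/K$. For a Hermitian matrix $\hat D$ on
$\C^m\otimes\C^K$ with spectrum $\hat d$, write $\hat X=\frac1m\tr_B\hat D$ and
\begin{equation}
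\label{psi}
 Y(\hat D)=\tr_C\hat D-\Lambda I,\qquad
 \Psi(\hat D)=\Phi\Big(\hat D-\frac\Lambda KI\Big)
 =m\norm{\hat X}^2-\frac{m\Lambda^2}K-\frac{\norm{Y(\hat D)}^2}K .
\end{equation}

The decomposition $\C^K=\C\oplus\C^k$ gives particular matrices of this kind, namely
$T\oplus D$ with $D$ of spectrum $d$. For them
$\norm{\hat X}^2=\Lambda^2+\norm{X(D)}^2$, and \eqref{expand} yields
\begin{align}
 Y(T\oplus D)&=E(D)-\gamma KG, \label{blockY}\\
 \Psi(T\oplus D)&=\Psi_0-\Big(R(D)-R_0+\tfrac1K\norm{E(D)}^2\Big)
   -2(1-\gamma)\tr\big(GE(D)\big), \label{blockPsi}
\end{align}
where
\[
 \Psi_0=m\Lambda^2(1-1/K)+\norm d^2-(k+\gamma K)\norm g^2-R_0 .
\]
We now show that other matrices do hardly better.

\begin{lemma}
\label{block}
Suppose that $\hat D$ has spectrum $\hat d$ and $\Psi(\hat D)\ge\Psi_0-1$. Then there is a
Hermitian $D$ with spectrum $d$ such that
\[
 \Psi(\hat D)\le\Psi(T\oplus D)+O^*(1/\Lambda),\qquad
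 \norm{Y(T\oplus D)}=\norm{Y(\hat D)}+O^*(1/\Lambda).
\]
\end{lemma}
\begin{proof}
Unitary changes of basis in $B$ and $C$ preserve $\Psi$ and $\norm Y$. Let
$\hat X=\diag(x_0,\dots,x_k)$, with $x_0$ the largest entry. Let $D_0$ and $D_1$ be the
diagonal blocks of $\hat D$ for the decomposition $\C^K=\C\oplus\C^k$.

The $x_j$ sum to $\Lambda$, and each is at least $-W$ because $\hat D\ge-WI$. Interlacing
gives $mx_0=\tr D_0\le\tr T=m\Lambda$. So $x_0=\Lambda-\delta$ with $0\le\delta\le\Lambda$, and
the positive numbers among $x_1,\dots,x_k$ sum to at most $\delta+kW$. The hypothesis and
\eqref{psi} give the first inequality in
\[
 \Lambda^2-O^*(1)\le\norm{\hat X}^2\le x_0^2+x_0(\delta+kW)+kW^2
 =(\Lambda-\delta)(\Lambda+kW)+kW^2 .
\]
Hence $\delta=O^*(1)$, and so $x_j=O^*(1)$ for $j\ge1$. Using the first inequality again, we
get $(\Lambda-\delta)^2\ge\Lambda^2-O^*(1)$, and therefore $\delta=O^*(1/\Lambda)$.

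By interlacing, the ordered eigenvalues of $D_0$ are at most those of $T$, and the ordered
eigenvalues of $D_1$ are at least the corresponding elements of $d$. In both cases the
differences add up to $m\delta$, as we see by taking traces. So in a suitable basis of $B$,
\[
 D_0=T+O^*(1/\Lambda),\qquad D_1=D+O^*(1/\Lambda),
\]
where $D$ has spectrum $d$. Since $\tr_C\hat D=D_0+\tr_CD_1$, we have
$Y(\hat D)=Y(T\oplus D)+O^*(1/\Lambda)$. Also
\[
 \norm{\hat X}^2=x_0^2+\norm{\tfrac1m\tr_BD_1}^2\le\Lambda^2+\norm{X(D)}^2+O^*(1/\Lambda).
\]
As $Y(T\oplus D)=O^*(1)$ by \eqref{blockY}, both claims follow.
\end{proof}

\subsection{From squared norms to entropies}

Put $J(\rho)=H_\alpha(\rho)-H_\alpha(\rho_B)$. On $\Qc(P,U_m)$ we have
$H_\alpha(\rho)=J(\rho)+\log m$. For $\alpha=1$ we have $I(\rho)=H(P)-J(\rho)$ on $\Qc(P,m)$. Both
problems thus amount to minimizing $J$, and we take $\alpha=1$ in the channel problem.

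The next lemma is a second-order expansion of $J$. The only delicate point is that the
rank of $\rho$ may exceed $K$.

\begin{lemma}
\label{taylor}
Let $v\in\mathbb R^n$ have sum zero and entries $|v_i|\le\epsilon$, and let $p_i=(1+v_i)/n$.
Suppose that $1/\epsilon$ exceeds a suitable polynomial in $W$, which depends only on
$\alpha$.
\begin{enumerate}
\item[(i)] For every Hermitian $V$ on $\C^m\otimes\C^K$ with spectrum $v$ there is
$\rho\in\Qc(P,m)$ with
\[
 m\rho_B=I+\tfrac1K\tr_CV,\qquad
 J(\rho)=\log\frac Km-\frac\alpha{2n}\Phi(V)+O^*(\epsilon^3).
\]
\item[(ii)] For every $\rho\in\Qc(P,m)$ with $J(\rho)\le\log(K/m)$ there is a Hermitian $V$ on
$\C^m\otimes\C^K$ with spectrum $v$ such that
\[
 m\rho_B=I+\tfrac1K\tr_CV+O^*(\epsilon^2),\qquad
 J(\rho)\ge\log\frac Km-\frac\alpha{2n}\Phi(V)-O^*(\epsilon^3).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\[
 \varphi(u)=\frac{u^\alpha-u}{\alpha-1},\qquad
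 \chi(z)=\frac{\log(1+(\alpha-1)z)}{\alpha-1},
\]
with $\varphi(u)=u\log u$ and $\chi(z)=z$ for $\alpha=1$. The function $\varphi$ is strictly
convex, with $\varphi(0)=\varphi(1)=0$, $\varphi'(1)=1$ and $\varphi''(1)=\alpha$. The function
$\chi$ is increasing, and $\chi(z)=z+O(z^2)$ near zero. For every distribution $\lambda$ and
every $r>0$,
\begin{equation}
\label{exact}
 H_\alpha(\lambda)=\log r-\chi\Big(\frac1r\sum_j\varphi(r\lambda_j)\Big).
\end{equation}
In particular, if $\sigma$ is a state on $\C^r$ with $r\le n$, and $r\sigma=I+U$ with
$U=O^*(\epsilon)$, then
\begin{equation}
\label{second}
 H_\alpha(\sigma)=\log r-\frac\alpha{2r}\norm U^2+O^*(\epsilon^3).
\end{equation}

For (i), apply Lemma \ref{purify} to $\omega=(I+V)/n$. Its marginals satisfy
$m\omega_B=I+\frac1K\tr_CV$ and $K\omega_C=I+\frac1m\tr_BV$, so \eqref{second} gives the claim.

For (ii), let $\omega$ correspond to $\rho$ as in Lemma \ref{purify}. Choose a basis of $C$ in
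which $K\omega_C=\diag(u_1,u_2,\dots)$ with $u_1\ge u_2\ge\cdots$. The $u_j$ sum to $K$. They lie
in $[0,1+\epsilon]$, because $\omega\le\frac{1+\epsilon}nI$. Since $H_\alpha(\rho_B)\le\log m$, the
hypothesis gives $H_\alpha(\omega_C)\le\log K$. By \eqref{exact}, this means that
$\sum_j\varphi(u_j)\ge0$.

By convexity, $\varphi(u)\le-a\min(u,1-u)$ on $[0,1]$, where $a=-2\varphi(1/2)>0$. At most $K$ of
the $u_j$ exceed $1$, and each of these has $\varphi(u_j)\le2\epsilon$. Hence
\[
 \sum_j\operatorname{dist}(u_j,\{0,1\})\le(1+2/a)K\epsilon<\tfrac12 .
\]
As the $u_j$ sum to $K$, it follows that $u_j=1+O^*(\epsilon)$ for $j\le K$ and $u_j<1/2$ for
$j>K$. Put $\tau=\sum_{j>K}u_j=\sum_{j\le K}(1-u_j)$. The terms with $j>K$ have
$\varphi(u_j)\le0$. Expanding the others at $1$, we get
\[
 0\le\sum_j\varphi(u_j)\le-\tau+\frac\alpha2\sum_{j\le K}(u_j-1)^2+O^*(\epsilon^3).
\]
Thus $\tau=O^*(\epsilon^2)$, and by \eqref{exact},
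\begin{equation}
\label{lower}
 H_\alpha(\rho)\ge\log K-\frac\alpha{2K}\sum_{j\le K}(u_j-1)^2-O^*(\epsilon^3).
\end{equation}

Let $\omega'$ be the principal submatrix of $\omega$ on $\C^m\otimes\C^K$, obtained by keeping
the first $K$ basis vectors of $C$. Its trace is $1-\tau/K$. By interlacing, its ordered
eigenvalues are at most the corresponding masses of $P$. Raising them to these masses gives
a state $\omega''=\omega'+O^*(\epsilon^2)$ with spectrum $P$. Put $V=n\omega''-I$. Then
\[
 \diag(u_1,\dots,u_K)=K\tr_B\omega'=I+\tfrac1m\tr_BV+O^*(\epsilon^2).
\]
The matrix $\rho_B-\tr_C\omega'$ is positive semidefinite with trace $\tau/K$, which gives the
stated formula for $m\rho_B$. The bound on $J(\rho)$ now follows from \eqref{lower} and from
\eqref{second} applied to $\rho_B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Start with a table from Lemma \ref{tables}. Let $\Lambda$ be an integer given by a sufficiently
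large fixed polynomial in $W$, and put
\[
 v_i=\frac{\hat d_i-\Lambda/K}{\Lambda^4},\qquad p_i=\frac{1+v_i}n,\qquad Z=nK\Lambda^4 .
\]
The numbers $Zp_i$ are positive integers with sum $Z$. Lemma \ref{taylor} applies with
$\epsilon=2\Lambda^{-3}$. Matrices $V$ with spectrum $v$ correspond to matrices
$\hat D=\Lambda^4V+(\Lambda/K)I$ with spectrum $\hat d$, and
\[
 \Phi(V)=\Lambda^{-8}\Psi(\hat D),\qquad\tr_CV=\Lambda^{-4}Y(\hat D).
\]
Let $J^*$ be the minimum of $J$ over $\Qc(P,U_m)$ if $\gamma=0$, and over $\Qc(P,m)$ if $\gamma=1$.
Put $\beta=\alpha/(2n\Lambda^8)$ and $J_0=\log(K/m)-\beta\Psi_0$.

Suppose that the table is positive. Take $D$ with $R(D)=R_0$ and $E(D)=0$. By \eqref{blockPsi},
$\Psi(T\oplus D)=\Psi_0$. If $\gamma=0$, then also $Y(T\oplus D)=0$ by \eqref{blockY}. Lemma
\ref{taylor}(i) therefore gives a feasible state, and
\begin{equation}
\label{yes}
 J^*\le J_0+O^*(\Lambda^{-9}).
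\end{equation}

Suppose that the table is negative. We claim that
\begin{equation}
\label{no}
 J^*\ge J_0+\beta\eta-O^*(\Lambda^{-9}).
\end{equation}
Since $\Psi_0\ge\eta$ for large $\Lambda$, this is clear if $J^*>\log(K/m)$. Otherwise apply Lemma
\ref{taylor}(ii) to a minimizer, and let $\hat D$ correspond to the resulting $V$. It suffices to
show that
\begin{equation}
\label{goal}
 \Psi(\hat D)\le\Psi_0-\eta+O^*(1/\Lambda).
\end{equation}
We may assume that $\Psi(\hat D)\ge\Psi_0-1$, and take $D$ from Lemma \ref{block}. If $\gamma=1$, the
last term of \eqref{blockPsi} vanishes. If $\gamma=0$, then $m\rho_B=I$, so
$\tr_CV=O^*(\Lambda^{-6})$ and $Y(\hat D)=O^*(\Lambda^{-2})$. By Lemma \ref{block} and \eqref{blockY},
$E(D)=O^*(1/\Lambda)$, and so that term is $O^*(1/\Lambda)$. In both cases \eqref{goal} follows from
\eqref{blockPsi} and Lemmas \ref{rigid} and \ref{block}.

For $\Lambda$ a large enough polynomial in $W$, the bounds \eqref{yes} and \eqref{no} lie on opposite
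sides of $J_0+\beta\eta/2$, each at distance at least $\beta\eta/4\ge2Z^{-3}$ from it. This threshold,
$\log m$ and $H(P)$ can all be evaluated to the required precision in polynomial time. An answer to
either problem therefore tells positive tables from negative ones.

The dimension $n$ and the bit length of $Z$ are polynomial in the size of the original instance. For
$m\ge3$, the number $W$ is itself polynomially bounded, and hence so is $Z$.
\end{proof}

\section{Comments and limitations}
\label{limits}

\subsection{Classical couplings with one alphabet fixed}

The strong hardness results of \cite{kss} let both alphabets grow. This is unavoidable
unless $\mathrm P=\mathrm{NP}$, so the case $m\ge3$ of Theorem \ref{hard} has no classical
counterpart.

\begin{proposition}
For fixed $m$ and fixed rational $\alpha>0$, both problems of Theorem \ref{hard} can be solved in
time polynomial in $Z$ when $\rho$ is required to be diagonal.
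\end{proposition}
\begin{proof}
The least entropy is attained at a vertex of the transportation polytope, and the entries of a
vertex are multiples of $1/(mZ)$. The entropy is a monotone function of a sum over the entries. We can
therefore optimize row by row by dynamic programming, keeping as the state the vector of partial
column sums. There are at most $(mZ+1)^m$ states, and $O(\log Z)$ bits of precision suffice.

In the channel problem some optimal channel is deterministic, by convexity, and its mutual
information is the entropy of its output. The same method lists all output distributions of
deterministic channels.
\end{proof}

\subsection{R\'enyi entropy of orders zero and infinity}

The classical problem is strongly NP-hard at $\alpha=0$ \cite{kss}, and is even hard to approximate
within some constant \cite{wang}. Theorem \ref{hard} does not extend to this order. The least rank
and the largest eigenvalue of a state with given marginals were already studied by Klyachko
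\cite{klyachko}, and we only record the algorithmic consequence.

\begin{proposition}
For rational $P$ and $Q$ of arbitrary lengths, the least rank and the largest possible eigenvalue of
a state in $\Qc(P,Q)$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
Pad $P$ and $Q$ with zeros to a common length $n$, and sort them in decreasing order. A state has rank
at most $r$ exactly when it is a sum of $r$ positive semidefinite matrices of rank at most one. By the
Schmidt decomposition, $\Qc(P,Q)$ contains such a state exactly when
\[
 \diag P=A_1+\dots+A_r,\qquad\diag Q=B_1+\dots+B_r,
\]
where $A_j$ and $B_j$ are positive semidefinite and have the same spectrum.

We use the theorem of Knutson and Tao \cite{kt}: the ordered spectra of triples $(S,S',S+S')$ of
Hermitian $n\times n$ matrices form a projection of an explicit polyhedral cone, defined by $O(n^2)$
linear constraints with coefficients $0,\pm1$. Take as unknowns the common spectra of the summands and
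the spectra of all partial sums. Impose this cone on every addition, require the spectra to be
nonnegative, and fix the final ones to be $P$ and $Q$. Successive additions can be joined by unitary
conjugation, so this linear program is feasible exactly when the decompositions exist. It remains to
try $r=1,\dots,n^2$.

The largest possible eigenvalue is $\mu=\sum_i\min(p_i,q_i)$. Indeed, let $\lambda$ be an eigenvalue of a
coupling, and let $s_1\ge s_2\ge\cdots$ be the squared Schmidt coefficients of a corresponding unit
eigenvector. Taking partial traces and comparing eigenvalues gives $\lambda s_i\le\min(p_i,q_i)$, so
$\lambda\le\mu$. For equality, take $|\psi\rangle\langle\psi|$ with
$|\psi\rangle=\sum_i\sqrt{\min(p_i,q_i)}\,|ii\rangle$, and add any diagonal coupling of the remaining masses.
\end{proof}

\subsection{Attaining the elementary lower bound}

Deciding whether a classical coupling attains the bound $\max\{H(P),H(Q)\}$ is NP-complete \cite{kss}.
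The corresponding quantum bound is the Araki--Lieb inequality $H(\rho)\ge|H(P)-H(Q)|$ \cite{nc}, and its
case of equality is easy to recognize.

Suppose that $H(P)\ge H(Q)$. In the notation of Lemma \ref{purify}, equality means that
$H(\omega)=H(\omega_B)+H(\omega_C)$, that is, $\omega=\omega_B\otimes\omega_C$. It can therefore be attained
exactly when the nonzero masses of $P$ are those of a product distribution $Q\times P'$. This can be
tested greedily. The largest remaining mass of $P$, divided by the largest mass of $Q$, must be a mass
of $P'$; we remove its products with the nonzero masses of $Q$ and repeat. Running the test in both
directions decides equality in polynomial time. This explains why the proof of Theorem \ref{hard} needs
a threshold other than the elementary one.

\section{Conclusions}

Minimum entropy coupling and the optimal channel problem remain NP-hard for quantum states. They
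become strongly NP-hard as soon as the second system has dimension three, a case in which the
classical problems are solvable in pseudo-polynomial time. For the coupling problem this holds at every
fixed positive rational R\'enyi order, whereas orders zero and infinity are tractable. Our reductions
give an inverse polynomial gap for $m\ge3$ and say nothing about approximation within a constant. We also
leave open whether the case of a qubit admits a pseudo-polynomial algorithm.

\end{document}
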